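# A method to compute Gaussian tail probabilities of bounded-degree polynomials in time $p^{-1+c}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Plain Monte Carlo takes time of order $1/p$ to estimate a probability $p$ to fixed relative error. We lower this exponent for every event defined by a fixed number $s$ of polynomial inequalities of fixed degree $D$ in a normal vector, in any dimension. Our randomized method takes $p^{-1+c/(sD^3)}$ bit operations, up to a factor polynomial in the input length and $\ln(1/p)$, where $c>0$ is a small absolute constant. It assumes no convexity, no regularity of the boundary, and no knowledge of where the mass lies. It extends ray-tracing from lines to random tori, over which we integrate by a recurrence for moments. The same exponent holds for approximately sampling the event. We also prove two conditional limits: under the gap exponential time hypothesis, a single quartic already needs some power of $1/p$, and under the strong exponential time hypothesis, the saving in our bound cannot be made independent of the degree.

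## 1 Introduction

Let $\boldsymbol x\sim N_d(\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite. Non-zero polynomials $f_1,\dots,f_s$ of degree at most $D\ge1$, together with a list $\mathcal S\subseteq\{-1,1\}^s$ of sign patterns, define a domain and its probability:

$$A=\{\boldsymbol x:(\operatorname{sign}f_1(\boldsymbol x),\dots,\operatorname{sign}f_s(\boldsymbol x))\in\mathcal S\},\qquad p=\mathbb P(\boldsymbol x\in A).$$

The zero sets have probability 0, so this covers every Boolean combination of the inequalities. The case $s=1$, $D=2$ is the generalized chi-square cdf. Other cases include joint cdf's of quadratic forms, error rates of classifiers with polynomial boundaries, and failure probabilities of polynomial response models. Often $p$ is tiny, and we want it to small relative error.

Efficient methods are known for special domains. A single quadratic can be treated by Fourier inversion [1, 2], and has a polynomial-time relative-error algorithm [3]. There are also such algorithms for convex domains containing a ball about the mean [4], and for unions of half-spaces [5].

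For general domains, Das and Geisler [6] use ray-tracing, a form of directional simulation [7], which integrates exactly along lines through the mean. Das [8] carries it far into the tails. He finds that it deteriorates when the dimension grows or the rays miss the mass, and lists polynomial functions and better ways of finding the mass as future work. Importance sampling around a most likely point [9] needs that point and control of the geometry near it, and subset simulation [10] needs its Markov chains to mix. The algorithm of De and Servedio [11] handles a polynomial of any fixed degree, but to additive error. Moment and differential-equation methods [12, 13] have no cost bound polynomial in $d$. To our knowledge, even for one cubic, no method with polynomial dependence on $d$ was known to improve on the exponent of plain Monte Carlo in the worst case. The nearest results of that kind are for Boolean formulas with two or three literals per clause [14].

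In this paper we obtain such an improvement for all $s$ and $D$. The data are rational, the polynomials are lists of monomials, and $L$ is the bit length of the whole input. Cost always means total bit operations on a random-access machine, including all work done between evaluations of the polynomials.

**Theorem 1.** *There are absolute constants $c,C>0$ and a randomized algorithm with the following property. Given the data above, a tolerance $\varepsilon\in(0,\frac12]$ and a floor $p_0\in(0,\frac12]$, it returns $\hat p$ such that*

$$|\hat p-p|\le\varepsilon\max(p,p_0)\quad\text{with probability at least }3/4.\tag{1}$$

*With $T=10\left(s+D+\lceil\ln\frac1{\varepsilon p_0}\rceil\right)$, its cost is at most*

$$L^C\,T^{CsD}\,\varepsilon^{-2}\,p_0^{-1+c/(sD^3)}.\tag{2}$$

*If $p>0$, the floor can be omitted: with probability at least $3/4$, relative error $\varepsilon$ is reached within the cost (2) with $p$ in place of $p_0$.*

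**Theorem 2.** *Fix $s$ and $D$, and suppose $p\ge p_0$. At cost $\operatorname{poly}(L,b,1/\varepsilon)\,p_0^{-1+c/(sD^3)}$, we can generate a point that, under a suitable coupling, is within $2^{-b}$ of a draw of $\boldsymbol x$ conditioned on $A$, with probability at least $1-\varepsilon$.*

The last theorem uses the gap and strong exponential time hypotheses (Gap-ETH and SETH) for randomized algorithms, which we state in sec. 6.

**Theorem 3.** *Consider algorithms that achieve (1) for the standard normal, with $s=1$ and $\varepsilon=1/4$.*

*(a) Under Gap-ETH, there is $a>0$ such that none has cost $\operatorname{poly}(L)\,p_0^{-a}$ for $D=4$.*

*(b) Under SETH, there are no constants $a,C>0$ for which one algorithm has cost $L^CT^{CD}p_0^{-1+a}$ for all $D$.*

The method rests on one comparison. Let $t=\ln(1/p_0)$. Integrating over a random $m$-dimensional torus improves the Monte Carlo variance bound by a factor of about $(t/m)^{m/2}$. A smoothed version of that integral costs about $(CD)^m$. When $m$ is a small multiple of $t/D^2$, the gain exceeds the cost by a power of $1/p_0$. Smoothing loses a thin rim of the domain, which may hold most of its mass, but for the rim we show that one-dimensional tracing already gains a power.

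We first make this split (sec. 2) and develop a method for each part (secs. 3 and 4). We then combine them (sec. 5), prove the limits (sec. 6), and compare with other methods (sec. 7). The constant $c$ is very small, and we make no claim of practical speed.

## 2 Splitting the domain into a core and a rim

Write $\boldsymbol x=\boldsymbol\mu+\mathbf S\boldsymbol z$, where $\mathbf S$ is the Cholesky factor of $\boldsymbol\Sigma$ and $\boldsymbol z$ is standard normal. In the analysis we regard $A$ and the $f_\ell$ as living in the $\boldsymbol z$-space. Norms $\|f\|_q$ are under the normal law, and $C$ denotes absolute constants that may change from line to line.

Each $\|f_\ell\|_2^2$ is rational, and Isserlis' formula for normal moments gives it at cost $L^CT^{CD}$. We rescale by powers of 2 so that

$$1\le\|f_\ell\|_2\le2.$$

Lowering $p_0$ by a bounded factor, we may also take $p_0=e^{-t}$ with $t$ an integer. We write $\bar p=\max(p,p_0)$.

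We use three published results.

*Hypercontractivity* [15; 16, chs. 9–11]. If $\boldsymbol z,\boldsymbol z'$ are jointly normal standard vectors with cross-covariance $\rho\mathbf I$, $E$ is any Borel set, and $f$ has degree at most $D$, then

$$\mathbb P(\boldsymbol z\in E,\ \boldsymbol z'\in E)\le\mathbb P(\boldsymbol z\in E)^{2/(1+|\rho|)},\tag{3}$$

$$\|f\|_q\le(q-1)^{D/2}\|f\|_2\qquad(q\ge2).\tag{4}$$

For $\rho<0$, (3) is the usual two-set inequality applied to $E$ and $-E$.

*The Carbery–Wright inequality* [17]. For non-zero $f$ of degree at most $D$, and $u>0$,

$$\mathbb P(|f(\boldsymbol z)|\le u\|f\|_2)\le CDu^{1/D}.\tag{5}$$

*The Turán–Nazarov inequality* [18]. For a non-zero trigonometric polynomial $F$ of degree at most $D$, the fraction of the circle on which $|F|\le u$ is at most

$$C\left(u/\max|F|\right)^{1/(2D)}.\tag{6}$$

Now let $\delta\le1/4$ be a power of 2, to be chosen in sec. 5. Draw $s$ independent standard normal variables, clip them to $[-T,T]$, and call them $g_\ell$. They give random thresholds

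$$\tau_\ell=\delta(1+g_\ell/T)\in[0,2\delta].$$

The *core* is the part of $A$ where $|f_\ell|>\tau_\ell$ for every $\ell$, and the *rim* is the rest of $A$. Averaging their probabilities over the thresholds, we have

$$p=p_{\rm core}+p_{\rm rim}.$$

Random thresholds keep the rim a polynomial domain, while making the averaged core nearly smooth. Indeed, $\psi(y)=\mathbb P(\tau_1<y)$ is within $e^{-T}$ of $\Phi(T(y/\delta-1))$, where $\Phi$ is the standard normal cdf. Put

$$H(\boldsymbol y)=\sum_{\boldsymbol\sigma\in\mathcal S}\prod_{\ell=1}^s\psi(\sigma_\ell y_\ell),\qquad \boldsymbol f=(f_1,\dots,f_s).$$

The thresholds are non-negative, so different sign patterns correspond to disjoint events. Hence $H(\boldsymbol f(\boldsymbol z))$ is the probability that a given point $\boldsymbol z$ is in the core, and

$$0\le H(\boldsymbol f(\boldsymbol z))\le\mathbf 1_A(\boldsymbol z),\qquad\mathbb E\,H(\boldsymbol f(\boldsymbol z))=p_{\rm core}.\tag{7}$$

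## 3 Circle-tracing

### 3.1 Estimating the rim probability

Draw the thresholds and two independent standard normal vectors $\boldsymbol u,\boldsymbol v$, and trace the closed curve

$$\boldsymbol z(\theta)=\boldsymbol u\cos\theta+\boldsymbol v\sin\theta.$$

Kane [19] used these curves to study polynomial threshold functions, and Gessner et al. [20] traced them through linear constraints. Let $V$ be the fraction of angles for which $\boldsymbol z(\theta)$ is in the rim. Every $\boldsymbol z(\theta)$ is standard normal, so $\mathbb EV=p_{\rm rim}$.

The second moment $\mathbb EV^2$ is the probability that two independent uniform angles both land in the rim. The law of the curve is invariant under shifts of $\theta$, so we may take the first angle to be 0. Then we need $\boldsymbol u\in A$, and we need some $|f_\ell|\le2\delta$ at the second angle.

Along the curve, $f_\ell$ is a trigonometric polynomial of degree at most $D$, whose value at $\pi/2$ is $f_\ell(\boldsymbol v)$. So (6) gives

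$$\mathbb EV^2\le C\sum_\ell\mathbb E\left[\mathbf 1_A(\boldsymbol u)\left(\frac{2\delta}{|f_\ell(\boldsymbol v)|}\right)^{1/(2D)}\right].$$

The two factors are independent. By (5) and $\|f_\ell\|_2\ge1$,

$$\mathbb E|f_\ell(\boldsymbol v)|^{-1/(2D)}\le1+\int_1^\infty\mathbb P(|f_\ell(\boldsymbol v)|\le y^{-2D})\,dy\le1+CD\int_1^\infty y^{-2}\,dy.$$

Therefore

$$\boxed{\mathbb EV^2\le CsD\,\delta^{1/(2D)}\,p.}\tag{8}$$

A plain Monte Carlo draw has second moment $p$. So if $\delta$ is a power of $p_0$, circle-tracing gains a power, whatever the shape of the rim.

### 3.2 Precision and cost

We replace the thresholds and the trigonometric polynomials by rational ones, with uniform error at most $\eta$. In the variable $\tan(\theta/2)$, the ends of the rim arcs are then roots of $3s$ polynomials of degree at most $2D$. Real root isolation [21, ch. 10] finds these arcs, and we measure their total fraction to within $\eta$. Call the result $\tilde V$.

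Rounding can misclassify an angle only if some $f_\ell(\boldsymbol z(\theta))$ is within $2\eta$ of a value $a\in\{0,\pm\tau_\ell\}$. Since $|a|\le1/2$, we have $\|f_\ell-a\|_2\ge1/2$, and (5) gives

$$\mathbb E|\tilde V-V|\le CsD\,\eta^{1/D}.$$

Taking $\eta=2^{-CDT}$ makes this at most $\varepsilon p_0/10^4$. One circle then costs at most $L^CT^{CD}$. Our choice of $\delta$ will have $O(T)$ bits, so it does not affect this bound.

## 4 Torus-tracing

### 4.1 Estimating the core probability

Let $1\le m\le t$. Draw $2m$ independent standard normal vectors, and form the torus

$$\boldsymbol z(\boldsymbol\theta)=\frac1{\sqrt m}\sum_{j=1}^m(\boldsymbol u_j\cos\theta_j+\boldsymbol v_j\sin\theta_j).$$

Every point of it is standard normal, so we may weight the angles by any probability measure. We choose the product measure $\nu$ in which each angle has density

$$w(\theta)=e^{\cos D\theta}/I_0(1)\le e$$

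relative to $d\theta/2\pi$. Here $I_k$ is the modified Bessel function. This weight is what will close the recurrence in sec. 4.3. By (7),

$$W=\int H(\boldsymbol f(\boldsymbol z(\boldsymbol\theta)))\,d\nu(\boldsymbol\theta)$$

has mean $p_{\rm core}$.

We bound its variance by hypercontractivity, an idea that Klartag and Regev [22] used for random sections of the sphere. The points at $\boldsymbol\theta$ and $\boldsymbol\theta'$ have cross-covariance $\rho\mathbf I$, with

$$\rho=\frac1m\sum_j\cos(\theta_j-\theta_j').$$

For $r\in[0,1]$ we have $2r/(1+r)\le1-(1-r)/2$. Using (3), (7) and $\bar p\ge e^{-t}$,

$$\mathbb EW^2\le\iint\bar p^{\,2/(1+|\rho|)}\,d\nu\,d\nu\le\bar p^{\,2}e^t\iint e^{-t(1-|\rho|)/2}\,d\nu\,d\nu.$$

The last integrand is at most $e^{-t(1-\rho)/2}+e^{-t(1+\rho)/2}$. The integral of each term is a product of $m$ equal factors, and a shift by $\pi$ lets us bound the two terms in the same way. Since $w\le e$ and $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, each factor is at most

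$$\frac e{2\pi}\int_{-\infty}^\infty e^{-t\phi^2/(\pi^2m)}\,d\phi=\frac{e\sqrt\pi}2\sqrt{\frac mt}\le3\sqrt{\frac mt}.$$

So we obtain

$$\boxed{\mathbb EW^2\le2\,\bar p^{\,2}\,e^t\,(9m/t)^{m/2}.}\tag{9}$$

It remains to compute $W$ in much less time than the gain $(t/9m)^{m/2}$. Testing a grid of angles for membership would not help, since each grid point falls in $A$ only with probability $p$. We instead reduce $W$ to moments.

### 4.2 Replacing the step by a polynomial

On the torus our polynomials become

$$F_\ell(\boldsymbol\theta)=f_\ell(\boldsymbol z(\boldsymbol\theta))=\sum_{|\boldsymbol\gamma|\le D}F_{\ell,\boldsymbol\gamma}\,e^{i\boldsymbol\gamma\cdot\boldsymbol\theta},$$

where $\boldsymbol\gamma\in\mathbb Z^m$ and $|\boldsymbol\gamma|=\sum_j|\gamma_j|$. There are at most $(2m+1)^D\le T^D$ coefficients, which we find by expanding each monomial of the input. The dimension $d$ plays no further part.

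Each coefficient is an average of $f_\ell(\boldsymbol z(\boldsymbol\theta))e^{-i\boldsymbol\gamma\cdot\boldsymbol\theta}$ over the angles. By Minkowski's inequality and (4), $\|F_{\ell,\boldsymbol\gamma}\|_T\le2T^{D/2}$. Put $\Lambda=12T^{2D}$. Markov's inequality for the $T$-th moment shows that

$$\sum_{\boldsymbol\gamma}|F_{\ell,\boldsymbol\gamma}|\le\Lambda/2\quad\text{for all }\ell,\tag{10}$$

except with probability $se^{-T}$. The algorithm gives up if a computed sum exceeds $\Lambda$. For the rest of this section assume (10).

We now need $H$ only on $[-\Lambda,\Lambda]^s$. There the argument $u=T(y/\delta-1)$ satisfies $|u|\le U=2T\Lambda/\delta$. In the series

$$\Phi(u)=\frac12+\frac1{\sqrt{2\pi}}\sum_{k\ge0}\frac{(-1)^ku^{2k+1}}{2^kk!\,(2k+1)},$$

the terms with $k\ge3U^2$ have total size at most

$$\sum_{k\ge3U^2}U\left(\frac{eU^2}{2k}\right)^k\le2U\,2^{-3U^2}\le e^{-T}.$$

Dropping them leaves a polynomial within $2e^{-T}$ of $\psi$. Substituting it in $H$ gives a polynomial $Q$ with

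$$|Q-H|\le2^s\left[(1+2e^{-T})^s-1\right]\le\varepsilon p_0/100\quad\text{on }[-\Lambda,\Lambda]^s.\tag{11}$$

Its degree in each variable is at most

$$R=6U^2\le T^{CD}\delta^{-2},$$

and the absolute values of its coefficients sum to at most $2^s(1+Ue^{U^2/2})^s\le e^{sR}$. So it suffices to compute the mixed moments of $F_1,\dots,F_s$ up to order $R$ in each.

### 4.3 Computing the moments

Expanding $F_\ell^R$ would involve on the order of $(DR/m)^m$ frequencies, which is far too many, because $R$ will be exponential in $m$. We use a set of frequencies that does not grow with $R$. Define the table

$$M(\boldsymbol\alpha,\boldsymbol r)=\int e^{i\boldsymbol\alpha\cdot\boldsymbol\theta}\prod_\ell F_\ell^{r_\ell}\,d\nu,\qquad\boldsymbol\alpha\in\mathbb Z^m,\quad|\boldsymbol\alpha|\le(m+1)D,\quad0\le r_\ell\le R.$$

The moments we want are $M(\mathbf 0,\boldsymbol r)$. We fill the table in order of increasing $|\boldsymbol r|$, and for each $\boldsymbol r$ in order of increasing $|\boldsymbol\alpha|$. Unit coordinate vectors are written $\boldsymbol e_j$. There are three cases.

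*Case 1: $\boldsymbol r=\mathbf 0$.* The entry is a product over $j$. Since $e^{\cos\phi}=\sum_{k\in\mathbb Z}I_{|k|}(1)e^{ik\phi}$, the $j$-th factor is $I_{|\alpha_j|/D}(1)/I_0(1)$ if $D$ divides $\alpha_j$, and 0 otherwise.

*Case 2: $\boldsymbol r\ne\mathbf 0$ and $|\boldsymbol\alpha|\le mD$.* Choose $\ell$ with $r_\ell>0$, and expand one factor $F_\ell$:

$$M(\boldsymbol\alpha,\boldsymbol r)=\sum_{\boldsymbol\gamma}F_{\ell,\boldsymbol\gamma}\,M(\boldsymbol\alpha+\boldsymbol\gamma,\boldsymbol r-\boldsymbol e_\ell).\tag{12}$$

Since $|\boldsymbol\alpha+\boldsymbol\gamma|\le(m+1)D$, all entries on the right are already in the table.

*Case 3: $\boldsymbol r\ne\mathbf 0$ and $|\boldsymbol\alpha|>mD$.* Some coordinate has $|\alpha_j|>D$. Let $\kappa=\operatorname{sign}\alpha_j$ and $\boldsymbol\beta=\boldsymbol\alpha-\kappa D\boldsymbol e_j$. The $\theta_j$-derivative of the periodic function

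$$e^{i\boldsymbol\beta\cdot\boldsymbol\theta}\prod_\ell F_\ell^{r_\ell}\prod_kw(\theta_k)$$

integrates to zero. Our weight satisfies

$$\frac{w'(\theta)}{w(\theta)}=\frac{iD}2\left(e^{iD\theta}-e^{-iD\theta}\right),$$

so differentiating it contributes $\frac{iD}2[M(\boldsymbol\beta+D\boldsymbol e_j,\boldsymbol r)-M(\boldsymbol\beta-D\boldsymbol e_j,\boldsymbol r)]$. One of these two frequencies is $\boldsymbol\alpha$. Solving for its entry,

$$\begin{aligned}M(\boldsymbol\alpha,\boldsymbol r)={}&M(\boldsymbol\alpha-2\kappa D\boldsymbol e_j,\boldsymbol r)-\frac{2\kappa\beta_j}D\,M(\boldsymbol\beta,\boldsymbol r)\\&-\frac{2\kappa}D\sum_{\ell:\,r_\ell>0}r_\ell\sum_{\boldsymbol\gamma}\gamma_jF_{\ell,\boldsymbol\gamma}\,M(\boldsymbol\beta+\boldsymbol\gamma,\boldsymbol r-\boldsymbol e_\ell).\end{aligned}\tag{13}$$

Because $|\alpha_j|>D$, we have

$$|\boldsymbol\alpha-2\kappa D\boldsymbol e_j|<|\boldsymbol\alpha|,\qquad|\boldsymbol\beta|=|\boldsymbol\alpha|-D,\qquad|\boldsymbol\beta+\boldsymbol\gamma|\le|\boldsymbol\alpha|.$$

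So again every entry on the right is already in the table. These rules never divide by a coefficient of $F_\ell$, which is why singular boundaries need no special treatment.

The number of frequencies in the table is at most

$$2^m\binom{(m+1)D+m}{m}\le\big(2e(2D+1)\big)^m\le(17D)^m.$$

The table therefore has at most $(17D)^m(R+1)^s$ entries, and (12) and (13) each have at most $sT^D+2$ terms.

### 4.4 Precision and cost

The recurrence can amplify rounding errors, so we bound the precision it needs. Note that $R$ exceeds each of $s$, $m$, $D$, $T^D$ and $\Lambda$. Then:

- Every exact entry has modulus at most $\Lambda^{sR}$.
- In (12) and (13), the moduli of the coefficients sum to at most $1+2(m+1)+2sR\Lambda\le R^C$.
- Along any chain of dependence, $(|\boldsymbol r|,|\boldsymbol\alpha|)$ decreases lexicographically. So a chain has length at most $(sR+1)((m+1)D+1)\le R^C$.

Suppose we compute the Fourier coefficients, the Bessel ratios and the coefficients of $Q$ to $B$ binary places, and run the recurrence at that precision. By these three bounds and the bound on the coefficients of $Q$, the error in $\int Q(F_1,\dots,F_s)\,d\nu$ is at most $2^{-B}\exp(R^C)$. Taking $B$ to be a sufficiently large fixed power of $R$ makes it smaller than $\varepsilon p_0/100$. The starting values can be computed to this precision in time polynomial in $L$ and $R$, using power series for the Bessel functions.

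Together with (11), this shows that under (10) we can compute $W$ to within $\varepsilon p_0/50$. The cost is at most $L^C(17D)^mR^{Cs}$, and hence at most

$$\boxed{L^C\,T^{CsD}\,\delta^{-C_1s}\,(17D)^m}\tag{14}$$

for an absolute constant $C_1\ge1$, which we now fix.

## 5 Combining the methods

### 5.1 Computing the probability

We now prove Theorem 1. Take

$$m=\left\lfloor\frac t{(400D)^2}\right\rfloor.$$

If $m=0$, the factor $p_0^{c/(sD^3)}$ in (2) is bounded below by a constant. Plain Monte Carlo, with rounding handled as in sec. 3.2, then suffices. Otherwise choose a power of 2 with

$$\tfrac1{16}\,e^{-m/(C_1s)}\le\delta\le\tfrac14\,e^{-m/(C_1s)}.$$

Our estimate $\hat p$ is the average over $N_1$ independent tori plus the average over $N_2$ independent circles, where

$$N_1=\left\lceil800\,\varepsilon^{-2}e^t(9m/t)^{m/2}\right\rceil,\qquad N_2=\left\lceil CsD\,\varepsilon^{-2}e^t\delta^{1/(2D)}\right\rceil.$$

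*Accuracy.* By (8) and (9), with exact arithmetic each average has variance at most $\varepsilon^2\bar p^2/400$. By Chebyshev's inequality, each is within $\varepsilon\bar p/4$ of its mean except with probability $0.04$. The two means sum to $p$.

Three further events each fail with probability at most $0.01$:

- All tori satisfy (10), since $N_1se^{-T}<0.01$.
- The average of $|\tilde V-V|$ is at most $\varepsilon p_0/100$, by sec. 3.2 and Markov's inequality.
- All generated normal variates agree with exact ones to the working precision. In time polynomial in $b$, fair bits give a variate within $2^{-b}$ of an exact one, except with probability $2^{-b}$, and we take $b\ge C(T+L)$.

When none of these failures occurs, the total error is less than $\varepsilon\bar p$. This proves (1).

*Cost.* Both expressions inside the ceilings exceed 1; for the first, use $(t/9m)^{m/2}\le e^{t/18}$. Our choices give

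$$(17D)^m(9m/t)^{m/2}\le(51/400)^m\le e^{-2m},\qquad\delta^{-C_1s}\le16^{C_1s}e^m.$$

By (14), the tori cost $L^CT^{CsD}\varepsilon^{-2}e^{t-m}$ in total. The circles cost $L^CT^{CsD}\varepsilon^{-2}e^{t-m/(2C_1sD)}$. Since $m\ge t/(2(400D)^2)$, both are bounded by (2), with $c=1/(4\cdot400^2C_1)$.

*Removing the floor.* Run the algorithm with $p_0=2^{-j}$ for $j=1,2,\dots$. At stage $j$, take the median of $O(j)$ runs, so that the failure probability is at most $2^{-j}/4$. Stop when $\hat p\ge3p_0$.

With probability at least $3/4$, every stage is accurate. In that case we cannot stop while $p<p_0$, and must stop once $p\ge6p_0$. So the final floor lies between $p/12$ and $p$, and the relative error is at most $\varepsilon$. The $O(T^2)$ runs are absorbed in the prefactor of (2). This proves Theorem 1. ∎

### 5.2 Sampling the tail

We pass from estimation to sampling in the manner of Jerrum, Valiant and Vazirani [23], revealing the normal vector gradually, as in stochastic localization [24]. Put $\lambda=1/T$, and write

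$$\boldsymbol z=\sum_{j\ge1}\sqrt{\lambda(1-\lambda)^{j-1}}\;\boldsymbol g_j,$$

with independent standard normal vectors $\boldsymbol g_j$. Let $\boldsymbol z_j$ be the $j$-th partial sum, and let

$$P_j=\mathbb P(\boldsymbol z\in A\mid\boldsymbol g_1,\dots,\boldsymbol g_j).$$

This is the probability of $A$ under $N(\boldsymbol z_j,(1-\lambda)^j\mathbf I)$, so Theorem 1 estimates it with the same $s$ and $D$. Moving the mean by $\boldsymbol v$ changes $P_j$ by at most $\|\boldsymbol v\|(1-\lambda)^{-j/2}$, so we may round the mean to polynomially many bits.

Given $\boldsymbol z\in A$ and the first $j$ increments, the next increment has density $r=P_{j+1}/P_j$ relative to the standard normal. We need three facts about this conditioned process.

First, $\mathbb E\|\boldsymbol z-\boldsymbol z_J\|^2=d(1-\lambda)^J$, and conditioning on $A$ multiplies probabilities by at most $1/p_0$. So for some $J=\operatorname{poly}(L,b)$, the point $\boldsymbol\mu+\mathbf S\boldsymbol z_J$ is within $2^{-b-1}$ of $\boldsymbol x$, except with conditional probability $\varepsilon/4$.

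Second, put $p_1=\varepsilon p_0/4$. The conditional probability that some $P_j$ falls below $p_1$ is at most $p_1/p\le\varepsilon/4$, as we see by stopping at the first such $j$.

Third, suppose $P_j\ge p_1$, so that $P_j\ge e^{-T}$. Two copies of the remainder $\boldsymbol z-\boldsymbol z_j$ that share only $\boldsymbol g_{j+1}$ have correlation $\lambda$. So for a standard normal proposal $\boldsymbol g_{j+1}$, (3) gives

$$\mathbb E\,r=1,\qquad\mathbb E\,r^2\le P_j^{-2\lambda/(1+\lambda)}\le e^2<8.$$

Now let $K=\lceil CJ/\varepsilon\rceil$. At each step, propose standard normal increments, and accept each with probability $\min(1,r/K)$. Since $\mathbb E(r-K)_+\le8/K$, the accepted increment has the right law up to total variation $8/K$. The acceptance probability is at least $1/(2K)$, so $K^2$ proposals suffice except with probability $O(1/K)$.

We estimate $P_j$ and $P_{j+1}$ by Theorem 1, with floor $p_1$ and tolerance $K^{-3}$, using medians to reduce each failure probability to $K^{-3}$. This gives $r$ to within $4K^{-3}(r+1)$, and the acceptance probability to within $O(K^{-3})$.

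So as long as $P_j\ge p_1$, each step can be coupled to the conditioned process with failure probability $O(1/K)$. Over $J$ steps this is at most $\varepsilon/2$. We output $\boldsymbol\mu+\mathbf S\boldsymbol z_J$, computed to within $2^{-b-1}$. There are $O(JK^2\log K)$ calls to Theorem 1, which proves Theorem 2. ∎

## 6 Limits on any method

We use the following hypotheses for bounded-error randomized algorithms, on formulas with $n$ variables.

- *Gap-ETH* [25, 26]. There are $a_0,\eta,K>0$ such that no $O(2^{a_0n})$-time algorithm distinguishes satisfiable 3-CNF formulas with at most $Kn$ clauses from those in which every assignment violates at least a fraction $\eta$ of the clauses.
- *SETH* [27]. For every $a_0>0$, there is $k$ such that $k$-SAT has no $O(2^{(1-a_0)n})$-time algorithm.

An algorithm that achieves (1) with $\varepsilon=1/4$ distinguishes $p=0$ from $p\ge p_0$. We encode formulas in this distinction by the standard device of a sum-of-squares penalty. Hardness of a related learning problem for quartics was shown in [3]. Our concern here is the size of $p_0$.

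### 6.1 One quartic

Take a 3-CNF formula with $N$ clauses, repeating literals if needed so that each clause has three. Represent a positive literal by $1-x_i$ and a negative literal by $1+x_i$. Call the three expressions in clause $j$ by $v_{j1},v_{j2},v_{j3}$. With one extra variable $u_j$ per clause, define the quartic

$$G(\boldsymbol x,\boldsymbol u)=\sum_{j=1}^N\left[(u_j-v_{j1}v_{j2})^2+u_j^2v_{j3}^2\right],$$

and let $A=\{G<\eta N/2\}\subset\mathbb R^{n+N}$.

Read variable $i$ as true when $x_i>0$. In a violated clause all three $v$'s are at least 1, so that clause contributes at least $1/2$ for any $u_j$. Hence $A$ is empty if every assignment violates at least $\eta N$ clauses.

If the formula is satisfiable, take a satisfying $\boldsymbol x\in\{-1,1\}^n$, and put $u_j=v_{j1}v_{j2}\in\{0,4\}$. All the squares vanish at this point. On the cube of half-side $\zeta\le1$ about it, $G\le CN\zeta^2$. So $A$ contains such a cube with $\zeta$ a constant multiple of $\sqrt\eta$. The cube lies in $[-5,5]^{n+N}$, which gives

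$$p\ge(\sqrt\eta/C)^{n+N}.$$

For the formulas in Gap-ETH we can thus take $p_0=2^{-K'n}$, with $K'$ constant. A cost of $\operatorname{poly}(L)p_0^{-a}$ with $a<a_0/K'$ would contradict the hypothesis. This proves Theorem 3(a).

### 6.2 Growing degree

Suppose the algorithm in Theorem 3(b) exists. We may assume $a<1$. Choose a rational $\kappa\in(0,1)$ so small that a standard normal variable lies in $[\kappa,1/\kappa]$ with probability at least $2^{-1-a}$.

Fix $k$, and take a $k$-CNF formula with $N\le(2n)^k$ clauses. For odd $B$, define

$$h(y)=2\sum_{j>B/2}\binom Bj\left(\frac{1+\kappa y}2\right)^j\left(\frac{1-\kappa y}2\right)^{B-j}-1.$$

For $\kappa\le|y|\le1/\kappa$ we have $|h(y)|\le1$, and Hoeffding's inequality gives

$$|h(y)-\operatorname{sign}y|\le2e^{-B\kappa^4/2}.$$

Some $B=O(\log n)$ makes this at most $\zeta=1/(2^kN)$.

Represent positive and negative literals by $1-h(x_i)$ and $1+h(x_i)$. Let $G$ be the sum, over the clauses, of the squared product of these expressions, and let $A=\{G<1\}$.

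If the formula is unsatisfiable, the assignment that makes variable $i$ true when $h(x_i)>0$ violates some clause. That clause contributes at least 1, so $A$ is empty.

If $\boldsymbol\sigma\in\{-1,1\}^n$ satisfies the formula, then $G\le N4^{k-1}\zeta^2<1$ whenever every $\sigma_ix_i$ lies in $[\kappa,1/\kappa]$. So $p\ge2^{-(1+a)n}$, and we take $p_0=2^{-\lceil(1+a)n\rceil}$.

The degree of $G$ is at most $2kB=O(\log n)$, and it has at most $N(2B+1)^k$ monomials. So $L=\operatorname{poly}(n)$ and $T^{CD}=2^{O(\log^2n)}$. The algorithm would decide $k$-SAT in time $2^{(1-a^2)n+o(n)}$ for every $k$, contradicting SETH. This proves Theorem 3(b). ∎

## 7 Comparing the methods

A half-space $\{z_1>a\}$, with $a>0$, shows why one-dimensional tracing is not enough on its own.

A line through the mean along a random unit vector $\boldsymbol n$ returns $\frac12\bar F_{\chi_d}(a/|n_1|)$, where $\bar F_{\chi_d}$ is the complementary cdf of the chi distribution. As $d\to\infty$, this converges in law to $\frac12\mathbf 1\{|g|>a\}$, with $g$ standard normal. Its second moment tends to $p/2$, so order $1/p$ rays are still needed.

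A circle from sec. 3 meets the half-space only if $u_1^2+v_1^2>a^2$. For large $a$ this has probability $e^{-a^2/2}=O(p\sqrt{\ln(1/p)})$. So circles alone save at most a logarithmic factor here. The power saving on the core comes from letting the dimension of the torus grow with $\ln(1/p)$.

Table 1 summarizes the guarantees.

| domain | method | dependence of cost on $p$ |
|---|---|---|
| any, with a membership test | plain Monte Carlo | $1/p$ |
| any that can be traced | isotropic rays [6–8] | $1/p$ in the worst case over $d$ |
| one quadratic | Canonne et al. [3] | polynomial in $\ln(1/p)$ |
| convex, containing the unit ball about the mean | Cousins and Vempala [4] | none beyond a polynomial in $d$ |
| any defined by $s$ polynomials of degree at most $D$ | tori and circles (Theorem 1) | $p^{-1+c/(sD^3)}$ |
| one quartic | any method, under Gap-ETH (Theorem 3) | at least a fixed power of $1/p$ in the worst case |

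**Table 1.** Cost of reaching a fixed relative error, for fixed $s$ and $D$, up to factors polynomial in the input length and $\ln(1/p)$.

## 8 Conclusion

We showed that, for a fixed number of polynomial inequalities of fixed degree in a normal vector, the Monte Carlo exponent is never optimal, in any dimension. This holds both for estimating the probability and for approximately sampling the event. Under Gap-ETH, the best exponent of $1/p$ is therefore strictly between 0 and 1 for every fixed $s\ge1$ and $D\ge4$. Under SETH, the saving in a bound of the form (2) must depend on the degree.

Several questions remain: i.) whether the rate $D^{-3}$ can be improved, where $D^{-2}$ comes from the size of the moment table and the last factor from the rim; ii.) whether a single cubic needs a power of $1/p$; iii.) whether the factor $\varepsilon^{-2}$ can also be lowered; iv.) whether there is a similar bound for pointwise densities; and v.) whether a smaller table or a stable form of the recurrence can make the method useful in practice.
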